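# STEADY STATE LEARNING WITH ALMOST RANDOM MATCHING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fudenberg and Levine showed that the steady states of Bayesian learning by patient, long-lived, randomly matched agents approximate Nash equilibria. This paper shows that an arbitrarily small departure from random matching can overturn their theorem. Suppose that a fraction $\epsilon$ of matches are among agents of the same age, and that the agents neglect this. I construct one game, with nine players and some payoff ties, in which every Nash equilibrium reaches a certain information set for sure. For every small $\epsilon>0$ and all independent priors with continuous, strictly positive densities, every steady state reaches it with probability at most $51\epsilon$ once agents are sufficiently patient and, given their patience, sufficiently long-lived. With uniform priors, myopic agents do reach a Nash equilibrium of this game. Conversely, if $\epsilon\to0$, the discount factor $\delta\to1$, and lifetimes grow fast enough, limits are always self-confirming equilibria. They are Nash equilibria in two-player games, and in all games if $\epsilon\le(1-\delta)^4$.

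Keywords: Learning, Nash equilibrium, assortative matching, experimentation

JEL Classification: C72, C73, D83

## 1. Introduction

This paper concerns overlapping generations of Bayesian agents who meet to play an extensive-form game, as in Fudenberg and Levine [1993b]. Each agent lives $T$ periods, discounts by $\delta$, and sees only the paths of play in his own matches. Fudenberg and Levine proved that steady states approach Nash equilibria when $\delta\to1$ and $T$ grows fast enough. Their matching is exactly random. Here a small fraction $\epsilon$ of matches are formed in some other way. The leading case is *cohort matching*, in which these matches bring together agents of the same age. Nothing else changes, and the agents continue to reason as if matching were random.

It is natural to expect the theorem to hold up to an error that is small with $\epsilon$. In each period, the distribution of opponents that an agent faces is within $\epsilon$ of the one in the original model. Over his lifetime he meets each strategy of each opponent with exactly the right expected frequency.

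The main result is that this expectation is wrong. Let $H=1/(1-\delta)$. Theorem 5.1 gives a nine-player game in which, for independent regular priors, $\delta$ near one and $T\ge H^2$, every steady state outcome is at total variation distance at least $1-51\epsilon$ from every Nash outcome whenever

$$1000\,\frac{\log\log H}{\log H}\le\epsilon\le\frac1{100}.$$

Thus the discontinuity at $\epsilon=0$ is as large as it could be. Moreover, patience is its cause: in the same game, long-lived myopic agents with uniform priors reach a Nash equilibrium for every $\epsilon$.

The reason lies in the order in which a patient agent experiments. He begins with the action that has the highest conceivable payoff, and stays with it for a time proportional to $\log H$. Meanwhile his occasional matches with other young agents show him play at an information set that he has not yet tested himself. This evidence is unrepresentative, but it is free. By the time his first experiment ends, he prefers waiting for more of it to paying for a test. Eventually he has so much of it that he never tests at all.

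Theorem 6.1 shows how much of the original theorem can be kept when $\epsilon\to0$, $\delta\to1$ and lifetimes grow fast enough. Limits are always self-confirming equilibria. They are Nash equilibria in a class that includes all two-player games and all games of perfect information. They are Nash equilibria in every game if $\epsilon\le H^{-4}$. This last condition does not involve $T$, so it allows an agent arbitrarily many nonrandom matches.

The closest work is Fudenberg and He [2026a], who remove the restriction on the relative growth of $T$ and $H$ under random matching. The present results show that a different order of limits, between patience and the randomness of matching, does matter. Fudenberg and He also obtain a non-Nash steady state, using priors so strongly correlated across information sets that they violate the hypotheses of the theorem. In their example, as in mine, passive observations discourage experiments. Here the priors may be uniform, and all steady states fail. Fudenberg and Levine [2006] and Fudenberg and He [2018, 2026b] study which Nash equilibria are selected, always under random matching.

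My example combines two games from Fudenberg and Levine [1993b].¹ Their Figure 2 shows that an agent who knows that his opponents move independently dismisses any correlation he observes. Their Figure 3, due to Fudenberg and Kreps (see their [1995] paper), has an outcome that requires two players to disagree about a third. That very patient agents behave optimistically is familiar from Kelly [1981].

There is also related work on misspecified learning. Frick, Iijima and Ishii [2022] study agents who neglect assortative matching, and their [2020] paper shows that social learning can be fragile to small misperceptions. Bohren and Hauser [2021] give conditions for robustness, and Fudenberg, Romanyuk and Strack [2017] show that patience can change the long-run behavior of a misspecified agent. Jun, Li, Ma and Zhu [2018] show that an adversary can mislead standard bandit algorithms at logarithmic cost. In this paper there is no adversary. The misleading data are accurate records of optimal play by other agents.

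## 2. The Stage Game

The stage game is a finite extensive form with perfect recall and $I$ players. Nature's probabilities, if nature moves, are known. Fix a player $i$, with pure strategies $s\in S_i$. Let $\pi=(\pi_h)$ be a profile of behavior strategies of his opponents, where $h$ ranges over their information sets.

Write $P(s,\pi)$ for the distribution of the terminal node, $u(s,\pi)$ for player $i$'s payoff, and $\lambda_h(s,\pi)$ for the probability of reaching $h$. The *loss* from $s$ is

$$\ell(s,\pi)=\max_{s'}u(s',\pi)-u(s,\pi).$$

With $\|\cdot\|$ the sum of absolute values,

$$\|P(s,\pi)-P(s,\pi')\|\le\sum_h\lambda_h(s,\pi')\,\|\pi_h-\pi'_h\|.\tag{2.1}$$

To see this, couple the moves at each information set optimally, and sum over the possible places where the two paths first part.

Call the game *separable* if, for each $i$ and each information set $h$ of an opponent, the probability that a pure profile reaches $h$ has the form $\phi_h(s_i)\psi_h(s_{-i})$, with both factors in $[0,1]$. This is close to the observed-deviators condition of Fudenberg and Levine [1993a]. Two-player games are separable by perfect recall, with $\psi_h$ the indicator that the opponent's strategy allows $h$. So are games of perfect information, and multistage games in which all past moves are observed.

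## 3. Steady States with Almost Random Matching

Each role is filled by a unit mass of agents, divided equally among the ages $0,\dots,T-1$. A history $y$ lists the strategies an agent has used and the terminal nodes he has seen, and its length is his age. Agents in role $i$ follow a rule $r_i$ from histories to pure strategies. Let $\theta_i$ be the distribution of their histories, and $\sigma_i$ the resulting distribution of strategies.

The histories of the agents in a match have joint distribution

$$(1-\epsilon)\,\theta_1\times\cdots\times\theta_I+\epsilon\,Q,\tag{3.1}$$

where $Q$ has marginals $\theta_1,\dots,\theta_I$. Call a match *ordinary* or *special* according to the term it comes from. Whatever an agent's history, his next match is ordinary with probability $1-\epsilon$, and then his opponents' strategies are independent draws from the $\sigma_j$. Under *cohort matching*, $Q$ picks an age uniformly and then draws one agent of that age independently from each population.

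**Definition 3.1:** $\theta$ is an *$\epsilon$-steady state* if, for some $Q$,

$$\theta_i(y,r_i(y),z)=\theta_i(y)\Pr(z\mid y)$$

for all $i$, all terminal nodes $z$ and all $y$ of age less than $T-1$, where $\Pr(z\mid y)$ is computed from (3.1). It is a *cohort $\epsilon$-steady state* if $Q$ is given by cohort matching.

The case $\epsilon=0$ is the model of Fudenberg and Levine. Cohort steady states exist by Brouwer's theorem, since the updating of $\theta$ is then a polynomial map.

In a steady state, $\theta_i$ is the law of a newborn agent's history at a uniformly chosen age. Hence $\sigma_i(s)$ is the expected fraction of his life in which he uses $s$. Since $Q$ has the right marginals, for $j\ne i$ and $S'\subseteq S_j$,

$$E[\text{number of his matches in which } j \text{ uses a strategy in } S']=T\sigma_j(S').\tag{3.2}$$

## 4. Beliefs and Optimal Rules

Each agent believes that his opponents play a fixed, unknown $\pi$. His prior is *regular*: it has a continuous, strictly positive density on the closed product of simplices. It is *independent* if the $\pi_h$ are independent. Priors do not vary with $\delta$, $T$ or $\epsilon$. Throughout, $C$ denotes a constant that depends only on the game and the priors, and may change from line to line.

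Let $n(h)$, $n(a)$ and $n(s)$ count the visits to $h$, the observations of action $a$, and the uses of $s$ in a history $y$. Let $E_y$ be the posterior expectation, and put $\ell(s|y)=E_y\ell(s,\pi)$ and $u(s|y)=E_yu(s,\pi)$.

A uniform prior gives a posterior that is a product of Dirichlet distributions with parameters $n(a)+1$. By Bayes' rule, the posterior density from a regular prior is within a factor $\kappa$ of this product, where $\kappa$ is the ratio of the prior's maximum to its minimum. I call this the *Dirichlet comparison*. In particular, if $f_h$ is the empirical distribution at $h$,

$$E_y\|\pi_h-f_h\|\le C/\sqrt{n(h)}.\tag{4.1}$$

From now on, rules maximize expected discounted payoff at every history, with ties broken arbitrarily. Equivalently, an agent with $K$ periods left minimizes the posterior expectation of his *regret* $\sum_{k<K}\delta^k\ell(s_k,\pi)$. Let $R_K(y)$ be the minimum. Then

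$$\ell(r_i(y)|y)\le R_K(y)\le CH^{2/3}.\tag{4.2}$$

The first inequality holds because losses are nonnegative. For the second, try each strategy $\lceil H^{2/3}\rceil$ times and then keep the one with the best average payoff. Its expected loss per period is at most $CH^{-1/3}$.

## 5. Cohort Matching and the Failure of Nash Equilibrium

The game $\Gamma$ has five main players. Players 1, 3, 4 and 5 each have a *banker*, making nine players in all. There are three stages.

1. Players 1 and 2 each choose $A$ or $D$. At the same time, players 4 and 5 each choose whether to gamble ($G$) or not ($N$).
2. Player 3 chooses $G$ or $N$. He has two information sets. He is at $h$ if player 1 or player 2 chose $D$, or if both 4 and 5 gambled. Otherwise he is at $h'$.
3. The bankers move simultaneously, each at a single information set. Player 1's banker moves if 1 chose $A$, and may pay or do nothing. For $j=3,4,5$, player $j$'s banker moves if $j$ gambled, and may pay, fine, or do nothing.

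A banker gets $-1$ if he pays or fines, and $0$ otherwise. The other payoffs are as follows.

| Player | First action | Second action |
|---|---|---|
| 1 | $A$: $4$ if paid, otherwise $0$ | $D$: $2$ if 3 plays $N$, $-1$ if 3 plays $G$ |
| 2 | $A$: $0$ | $D$: $-1$ if 3 plays $N$, $2$ if 3 plays $G$ |
| $j=3,4,5$ | $N$: $0$ | $G$: $1$ if paid, $-M_j$ if fined, otherwise $0$ |

Here $M_3=2$, and $M_4=M_5$ is a large absolute constant specified in Appendix A.

**Theorem 5.1:** *(a) Every Nash equilibrium of $\Gamma$ reaches $h$ with probability one.*

*(b) For any independent regular priors there is $\underline\delta<1$ such that, if $\delta\ge\underline\delta$, $T\ge H^2$ and*

$$1000\,\frac{\log\log H}{\log H}\le\epsilon\le\frac1{100},\tag{5.1}$$

*then every cohort $\epsilon$-steady state reaches $h$ with probability at most $51\epsilon$. Player 1 would gain at least $2-101\epsilon$ against $\sigma_{-1}$ by switching from $\sigma_1$ to $D$.*

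Every fixed $\epsilon\in(0,1/100]$ satisfies (5.1) for $\delta$ near one.

Let $p$ be the probability that player 1's banker pays, and $q$ the probability of $N$ at $h$. Player 1 compares $4p$ from $A$ with $3q-1$ from $D$. Player 2 compares $0$ from $A$ with $2-3q$ from $D$. A banker's move does not affect what he observes, so in a steady state bankers always do nothing.

It is instructive to start with myopic agents and uniform priors. Players 3, 4 and 5 never gamble, so only $N$ is ever seen at $h$. Player 1 therefore values $D$ at no less than $1/2$. He values $A$ at $4/(n+2)$ after $n$ uses, so he uses it at most seven times. Player 2 uses $D$ at most twice. For every $\epsilon$, play converges as $T\to\infty$ to the Nash equilibrium in which 1 plays $D$, 2 plays $A$, and nobody gambles.

The behavior of patient agents is described by three lemmas, proved in Appendix A. Each assumes independent regular priors, $\delta$ sufficiently near one, and $T\ge H^2$. The first says that gambling is a long phase of youth.

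**Lemma 5.2:** *In any steady state: (i) all agents in roles 3, 4 and 5 gamble at ages up to $\sqrt H$; (ii) at any age at which some agents in role 4 or 5 gamble, all agents in role 3 gamble; and (iii) nobody gambles at age $10H$ or later. For player 3 these statements hold at both information sets.*

Every cohort match of a young player 1 thus shows him $G$ at $h$. For an ordinary match to reach $h$ by the same route, it must contain two young agents at once. This happens only a bounded expected number of times in his life, which is why the game has both a player 4 and a player 5.

Player 1 could learn the truth by playing $D$, and he would expect a few trials to be very valuable. The next lemma shows that he nevertheless puts them off.

**Lemma 5.3:** *Whatever he has observed, player 1 plays $A$ at all ages $t\le(\log H)/30$.*

If $A$ turns out well, there is no need to test $D$. If $D$ turns out well, he must still test $A$, which might be better yet. So it is cheaper to test $A$ first.

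**Lemma 5.4:** *(a) Suppose $n(h)\ge50\log H$. Player 1 plays $A$ if at most a tenth of his observations at $h$ are $N$. Player 2 plays $A$ if at most a tenth of his are $G$.*

*(b) Player 1 plays $A$ at age $t\ge(\log H)/30$ if $n(h)\ge15\log t$, all his observations at $h$ are $G$, and he has seen each of players 4 and 5 gamble.*

Part (a) alone would not suffice. When Lemma 5.3 ceases to apply, player 1 has only about $\epsilon(\log H)/30$ observations at $h$, far too few to make him give up on $D$. Part (b) says that he still does not try it, because he expects to learn about it for free.

The remaining difficulty is that player 2 is misled in the opposite direction, and his experiments could reveal the truth to player 1. The proof shows that if many agents in role 1 played $D$, player 2 would have little need to experiment, and then few agents in role 1 would ever try $D$.

**Proof of Theorem 5.1:** (a) Suppose player 1 plays $A$ with positive probability in a Nash equilibrium. His banker is then reached, so $p=0$. Optimality of $A$ gives $q\le1/3$. But then player 2 plays $D$ for sure.

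(b) All estimates below are for $H$ sufficiently large, uniformly over (5.1). Put $d_1=\sigma_1(D)$, $d_2=\sigma_2(D)$, and $\beta=11H/T\le11/H$. By Lemma 5.2, at most a fraction $\beta$ of each of populations 3, 4 and 5 gambles.

*Step 1: $d_2$ is small.* Let $B$ be the number of times in his life that a player 2 sees $G$ at $h$. By (3.2), $EB\le11H$. Each use of $D$ increases $n(h)$. By Lemma 5.4(a), he uses $D$ only if $n(h)<50\log H$ or $n(h)<10B$. Hence $Td_2\le1+50\log H+110H$, and

$$d_2\le120/H.\tag{5.2}$$

Now suppose, for a contradiction, that $d_1>50\epsilon$.

*Step 2: $d_2$ is then much smaller.* In each match, whatever his history, a player 2 sees $N$ at $h$ with probability at least $(1-\epsilon)d_1(1-\beta)\ge45\epsilon$. He sees $G$ at $h$ with probability at most $\epsilon+\beta\le2\epsilon$. By the Chernoff bounds, at age $t$ he has at least $36\epsilon t$ observations of $N$ and at most $4\epsilon t$ of $G$, except with probability $2e^{-\epsilon t/2}$. For $t\ge2\epsilon^{-1}\log H$, these counts make him play $A$. Summing over ages,

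$$Td_2\le3\epsilon^{-1}\log H.\tag{5.3}$$

*Step 3: player 1 receives little corrective evidence.* Under cohort matching, the opponents that a player 1 meets do not depend on his own choices. Call a match *informative* if playing $A$ in it would show him $N$ at $h$. By Lemma 5.2(ii), this requires either that player 2 play $D$, or that the match be ordinary and both 4 and 5 gamble. By (3.2) and (5.3), the expected number of informative matches in his life is at most

$$Td_2+T\beta^2\le4\epsilon^{-1}\log H.$$

Put $t_0=(\log H)/30$ and $t_1=\lceil\epsilon^{-4}\log H\rceil\le\sqrt H$. Consider three events.

- For some $t\ge t_0$, fewer than $\epsilon t/2$ of his first $t$ matches are special. By the Chernoff bound and (5.1), this has probability at most
$$\sum_{t\ge t_0}e^{-\epsilon t/8}\le16\epsilon^{-1}(\log H)^{-4}\le16\epsilon^3.$$
- One of his first $t_1$ matches is informative. By Lemma 5.2(i), such a match must be ordinary. By (5.2), the probability is at most $t_1(d_2+\beta^2)\le\epsilon$.
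- More than $\epsilon t_1/18$ matches in his life are informative. By Markov's inequality, the probability is at most $72\epsilon^2$.

These probabilities sum to at most $2\epsilon$.

*Step 4: outside these events he never plays $D$.* Argue by induction on his age $t$, supposing that he has so far played only $A$.

For $t\le t_0$, apply Lemma 5.3.

For $t_0<t\le t_1$, he has never seen $N$ at $h$. Each special match has shown him players 3, 4 and 5 gambling, so $n(h)\ge\epsilon t/2$. By (5.1), $\epsilon t/2\ge15\log t$ at $t=t_0$, and hence at all larger $t$. So Lemma 5.4(b) applies.

For $t>t_1$, he has seen $G$ at $h$ at least $\epsilon t_1/2\ge50\log H$ times, and $N$ at most a ninth as often. So Lemma 5.4(a) applies.

Thus $d_1\le2\epsilon$, a contradiction. It follows that $d_1\le50\epsilon$, and that $h$ is reached with probability at most $d_1+d_2+\beta\le51\epsilon$.² Finally $q\ge1-\beta$, so player 1's gain is at least $(1-50\epsilon)(2-3\beta)\ge2-101\epsilon$. ∎

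In $\Gamma$, gambling costs nothing when the bankers do nothing. This tie lets one game serve for all $\epsilon$. For a given $\epsilon$ it can be removed, as Appendix A shows.

**Proposition 5.5:** *Fix $\epsilon\in(0,1/100]$. Modify $\Gamma$ by removing the option to fine, and charging player $j$ a fee $\eta_j$ for gambling, where $\eta_4=\eta_5=\epsilon^4/10$ and $\eta_3=\epsilon^4/100$. Then Theorem 5.1 holds for this game and this $\epsilon$, with $\underline\delta$ depending on $\epsilon$.*

## 6. Conditions for Robust Learning

Return to a general game and a general $Q$. As in Fudenberg and Levine [1993b], $\sigma$ is *self-confirming* if each $s$ in the support of each $\sigma_i$ is a best response to some belief that is correct, with probability one, at all information sets that $(s,\sigma_{-i})$ reaches with positive probability.

**Theorem 6.1:** *For any game and regular priors there is a function $T(\delta)$ with the following property. Let $\delta_m\to1$, $\epsilon_m\to0$ and $T_m\ge T(\delta_m)$, and let $\sigma$ be an accumulation point of the profiles $\sigma^m$ of $\epsilon_m$-steady states. Then:*

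*(a) $\sigma$ is self-confirming.*

*(b) If the game is separable, $\sigma$ is a Nash equilibrium.*

*(c) If $\epsilon_m\le(1-\delta_m)^4$ for all $m$, $\sigma$ is a Nash equilibrium.*

Appendix B proves the four lemmas needed here. Measure an agent's uncertainty about the consequences of $s$ by

$$\omega(s|y)=E_y\|P(s,\pi)-E_yP(s,\pi)\|.$$

The first lemma restates, in terms of regret, the option value argument of Fudenberg and Levine's Lemmas 5.2 and 5.3.

**Lemma 6.2:** *If $s$ is optimal at $y$ and at least $H^2$ periods remain, then*
$$\ell(s|y)\le CH^{-1/3}+CH\,\omega(s|y).$$

The next two say that special matches cannot seriously distort beliefs about a strategy that is used often. Given a steady state, let $\bar\pi$ be behavior strategies equivalent to $\sigma_{-i}$, and put

$$e(s|y)=\sum_h\lambda_h(s,\bar\pi)\,E_y\|\pi_h-\bar\pi_h\|.$$

By (2.1), $\omega(s|y)\le2e(s|y)$ and $|u(s|y)-u(s,\bar\pi)|\le Ce(s|y)$.

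**Lemma 6.3:** *Fix $\zeta>0$. With probability tending to one as $t_*\to\infty$, uniformly over $\epsilon$-steady states with $\epsilon\le1/2$,*
$$e(s|y)\le C\zeta^{-1}(\epsilon+t^{-2/5})$$
*at all ages $t\ge t_*$ and for all $s$ with $n(s)\ge\zeta t$.*

**Lemma 6.4:** *For fixed $\delta$, the population mean of $\omega(r_i(y)|y)$ tends to zero as $T\to\infty$, uniformly over $\epsilon$-steady states with $\epsilon\le1/2$.*

The last lemma allows for slightly biased observations in Fudenberg and Levine's Lemma 5.6, whose pathwise form is Lemma A.3 of Fudenberg and He [2026a]. Its hypothesis is what fails in $\Gamma$.

**Lemma 6.5:** *Fix $\pi^*$, a set $F$ of opponents' information sets, and $x,\xi>0$. There is $\gamma>0$, independent of $\delta$ and $T$, with the following property. Suppose that in each match, given the agent's history and given that $h\in F$ is reached, each action $a$ at $h$ has probability within $x/4$ of $\pi_h^*(a)$. Then with probability at least $1-\xi$, his posterior at every age gives mass at least $\gamma$ to*
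$$U=\{\pi:\ |\pi_h(a)-\pi_h^*(a)|\le x\text{ for all }h\in F\text{ and all }a\}.$$

**Proof of Theorem 6.1:** Choose $T(\delta)\ge H^4$ so that the mean in Lemma 6.4 is at most $H^{-2}$ for all roles and all $T\ge T(\delta)$. Agents with fewer than $H^2$ periods left have mass at most $H^{-2}$. So Lemma 6.2 gives

$$\sum_y\theta_i^m(y)\,\ell(r_i^m(y)|y)\to0.\tag{6.1}$$

Fix $i$, and pass to a subsequence with $\sigma^m\to\sigma$ and $\bar\pi^m\to\pi^*$. Then $\pi^*$ is equivalent to $\sigma_{-i}$.

(a) Let $0<\zeta<\sigma_i(s)$. Agents who play $s$ having used it fewer than $\zeta T_m$ times have mass at most $\zeta+1/T_m$. Hence a mass bounded away from zero play $s$ with $n(s)\ge\zeta T_m$. By (6.1) and Lemma 6.3, among them are histories $y^m$ with $\ell(s|y^m)\to0$ and $e(s|y^m)\to0$. Any weak limit of their posteriors is the required belief.

For the other parts, let $B$ be the set of strategies that are not best responses to $\pi^*$. Suppose it is nonempty, and put $\Delta=\min_{s\in B}\ell(s,\pi^*)>0$.

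(b) Let $F$ consist of the $h$ with $\psi_h(\sigma_{-i})>0$. Given the agent's history and given that $h\in F$ is reached, the probability that the match is special is at most

$$\frac{\epsilon_m}{(1-\epsilon_m)\,\psi_h(\sigma^m_{-i})}\to0,$$

because the factor $\phi_h$ cancels. In an ordinary match the action at $h$ has law $\bar\pi^m_h$. So for any $x$ and $\xi$, Lemma 6.5 applies when $m$ is large.

If $h\notin F$, then $\lambda_h(s,\pi^*)=0$ for every $s$. By (2.1) we can therefore choose $x$ so that $\ell(s,\pi)\ge\Delta/2$ for all $s\in B$ and $\pi\in U$. For $s\in B$, the sum in (6.1) is then at least $(\sigma^m_i(s)-\xi)\gamma\Delta/2$. Thus $\sigma_i(s)\le\xi$, and $\xi$ is arbitrary.

(c) The idea is that the agent learns to play well before his first special match, and that good play then supplies enough data to protect itself.

Fix $\xi>0$ and $0<\zeta\le1/(3|S_i|)$, and put $t_2=\lceil H^3\rceil$. With probability at least $1-\epsilon_mt_2\to1$, the first $t_2$ matches are ordinary. The agent can then be coupled with one who has only ordinary matches. Apply Lemma 6.5 to the latter, with $F$ containing all opponents' information sets and $x$ small. This shows that, with probability at least $1-\xi-o(1)$,

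$$\ell(s|y)\ge\gamma\Delta/2\quad\text{for all }s\in B\text{ at all ages }t\le t_2.\tag{6.2}$$

Assume that (6.2) holds, together with the conclusion of Lemma 6.3 for $t_*=\zeta t_2$. Suppose the agent plays $s$ at an age $t\in[\zeta t_2,T_m-H^2]$ with $n(s)\ge\zeta t$. Lemma 6.2 gives

$$\ell(s|y)\le CH^{-1/3}+CH\zeta^{-1}\big(H^{-4}+(\zeta H^3)^{-2/5}\big)=o(1).\tag{6.3}$$

For $s\in B$ and $t\le t_2$, this contradicts (6.2). Hence at age $t=t_2$,

$$n(s)\le\zeta t+1\quad\text{for all }s\in B.\tag{6.4}$$

Suppose (6.4) holds at an age $t\in[t_2,T_m-H^2]$. Then strategies in $B$ account for at most half of the past, so some best response $s^*$ has been used at least $\zeta t$ times. If $s\in B$ has also been used at least $\zeta t$ times, Lemma 6.3 gives

$$\ell(s|y)\ge u(s^*|y)-u(s|y)\ge\Delta-o(1).$$

By (6.3), $s$ is not played. So (6.4) holds at age $t+1$. By induction it holds until the last $H^2$ periods of life, and $\sigma_i(s)\le\zeta+\xi$ for all $s\in B$. Let $\zeta$ and $\xi$ tend to zero. ∎

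## 7. Conclusion

How far can the assumption of random matching be relaxed? In separable games it is enough that $\epsilon\to0$. In general games there is a positive tolerance $\epsilon(\delta)$ that does not depend on lifetimes, but it must vanish as agents become patient. The tolerance $H^{-4}$ works in every game, and the tolerance $1000\log\log H/\log H$ does not. I have not determined the correct order between these bounds.

The example is not meant to be minimal, and for small $\epsilon$ it requires very great patience. Proposition 5.5 removes the indifference of the gamblers, but I do not know whether a single game with generic payoffs can fail for all small $\epsilon$. What the example does establish is that there is no general bound on the distance from Nash equilibrium that vanishes with $\epsilon$ and holds for all sufficiently patient, long-lived agents.

## ENDNOTES

¹ Numbers of figures and lemmas in Fudenberg and Levine [1993b] refer to the October 1991 working paper.

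² This bound uses only the marginals $\sigma_i$. It therefore holds both for the matches actually formed and for the outcome of the profile $\sigma$.

## APPENDIX A

**Proof of Lemma 5.2:** Consider a gambler with fine $M\ge2$. Let $v$ and $w$ be the probabilities that his banker pays and fines. By independence, only the banker's past moves matter for his decision. Put $m(y)=E_y(v-Mw)$. His maximal discounted payoff with $K$ periods left satisfies $V_0=0$ and

$$V_K(y)=\max\{W_K(y),\ \delta V_{K-1}(y)\},\qquad W_K(y)=m(y)+\delta E_yV_{K-1}(y'),$$

where the successor $y'$ adds one move of the banker. Player 3 faces this same comparison at both information sets, each of which has positive subjective probability. Since $V_K$ is nonnegative and nondecreasing in $K$, the agent gambles if $V_K>0$ and declines if $W_K<0$.

In a steady state he sees only the move "nothing." Write $n$ for the history with $n$ such moves. The posterior density is proportional to the prior times $(1-v-w)^n$. By dominated convergence, $(nv,nw)$ converges in law, and in all moments, to a pair of independent standard exponential variables.

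*Step 1: he gambles when young.* Suppose $K\ge H$, so that $\delta^K\le1/2$. Gambling until the first fine yields at least

$$E_n\Big[v\sum_{k<K}\delta^k(1-w)^k\Big]-M\ \ge\ \frac12E_n\Big[\frac{v}{H^{-1}+w}\Big]-M.\tag{A.1}$$

Choose $\alpha(M)\in(0,1)$ with $E[1/(\alpha(M)+X)]>2M$ for a standard exponential $X$. This is possible because $E[1/X]=\infty$, and the choice does not involve the prior.

For $1\le n\le\alpha(M)H$, the expectation on the right of (A.1) is at least $E_n[nv/(\alpha(M)+nw)]$. This exceeds $2M$ for all $n$ above some $n_0$. For each $n\le n_0$, the expectation tends to $E_n[v/w]=\infty$ as $H\to\infty$. So for large $H$ he gambles at all ages up to $\alpha(M)H$.

*Step 2: he declines when $n\ge20H/M$.* For large $n$, we have $m(n)\le-M/(4n)$ and $E_n[v(v+w)]\le4/n^2$. At every history, $V_K(y)\le HE_yv$. So the two successors in which the banker pays or fines contribute at most $HE_n[v(v+w)]$, and

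$$W_K(n)\le-\frac M{4n}+\frac{4H}{n^2}+V_{K-1}(n+1).$$

By induction on $K$, $W_K(n)<0$ and $V_K(n)=0$ for all $n\ge20H/M$.

*Step 3: once he declines, he never gambles again.* First, $V_K(y)>0$ implies $V_{K+1}(y)>V_K(y)$. To prove this by induction on $K$, note that $V_K(y)=W_K(y)$, so it suffices to find a successor with $V_K(y')>V_{K-1}(y')$. If some successor has $V_{K-1}(y')>0$, use the induction hypothesis. Otherwise $m(y)>0$. As $m$ is a martingale, some successor has $m(y')>0$, and there $V_K(y')>0=V_{K-1}(y')$.

Now suppose he first declines at $n$ with $K$ periods left. Then $V_K(n)=0$, and $m(n)<0$ because $n$ is large by Step 1. If $W_{K'}(n)\ge0$ for some $K'<K$, some successor has $V_{K'-1}>0$. The previous paragraph then gives $W_K(n)>W_{K'}(n)\ge0$, a contradiction.

So he gambles at all ages up to $\alpha(M)H$, and at no age from $20H/M$ on. Take $M_3=2$ and $M_4=M_5=20/\alpha(2)$. Players 4 and 5 then stop by age $\alpha(2)H$, when player 3 is still gambling. All three claims follow. ∎

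**Proof of Lemma 5.3:** Fix a history $y$ of age $t\le(\log H)/30$. The remaining life $K$ satisfies $\delta^K\le1/H$. Write $\pi=(p,\pi^-)$. By Bayes' rule, the posterior density of $p$ given $\pi^-$ is at least

$$\kappa^{-1}\min(p,1-p)^t.\tag{A.2}$$

The losses satisfy $\ell(A,\pi)\le2\cdot\mathbf 1\{p<1/2\}$ and $\ell(D,\pi)\ge4p-2$.

All probabilities in this proof are subjective. Given $\pi$, generate two independent i.i.d. lists of terminal nodes, one for $A$ and one for $D$. The $j$th future use of a strategy reveals the $j$th entry of its list. In the $A$-list, payments are independent Bernoulli($p$) variables. Everything else is independent of them, and has a law that does not involve $p$.

Suppose the optimal policy $r$ begins with $D$. Number future dates from $0$, and let $k_j$ be the date of its $j$th use of $A$, or $\infty$ if there is none. Put $c_k=\delta^k$ for $k<K$, and $c_k=0$ otherwise. Let $\tau$ be the first $j\ge1$ such that fewer than $3j/4$ of the first $j$ entries of the $A$-list are payments, with $\tau=\infty$ if there is none.

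Define a policy $r'$ as follows. It plays $A$ for $\tau$ periods and records the results. It then runs $r$ from the beginning, answering the first $\tau$ requests for $A$ from the record, at no cost in time, and carrying out all other requests.

Each request that is carried out occurs no earlier than under $r$, and losses are nonnegative. If $\tau=\infty$, the initial $D$ is avoided altogether. So the expected regret of $r'$ minus that of $r$ is at most

$$2\sum_{j\ge1}E_y\big[\mathbf 1\{p<\tfrac12\}X_j\big]-E_y\big[\ell(D,\pi)\mathbf 1\{\tau=\infty\}\big],\tag{A.3}$$

where $X_j=\mathbf 1\{\tau\ge j\}(c_{j-1}-c_{k_j})\in[0,1]$.

*The second term.* For $p\ge7/8$, the probability that $\tau=\infty$ is at least its positive value at $p=7/8$. Applying (A.2) on $[7/8,15/16]$ shows that the subtracted expectation is at least $16^{-t}/C\ge H^{-1/10}/C$.

*The first term.* Let $p<1/2$. Hoeffding's inequality gives

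$$E_{p,\pi^-}X_j\le\Pr(\tau\ge j)\le e^{-(j-1)/8}.\tag{A.4}$$

For small $j$ we need a better bound. The variable $X_j$ depends only on the $D$-list and the first $j-1$ entries of the $A$-list. It vanishes unless at least three quarters of those entries are payments. In that case their likelihood is nondecreasing in $p$ on $[0,3/4]$. Hence

$$E_{p,\pi^-}X_j\le E_{p',\pi^-}X_j\quad\text{for all }p'\in[5/8,3/4].$$

Let $\Lambda$ be the discounted number of uses of $D$ under $r$, and put $k'=\min(k_j,K)$. At most $j-1$ of the dates before $k'$ are uses of $A$, so $\Lambda\ge\sum_{k=j-1}^{k'-1}\delta^k$. It follows that $X_j\le\Lambda/H+\delta^K$.

At $p'\ge5/8$ each use of $D$ loses at least $1/2$, so $\Lambda$ is at most twice the regret of $r$. Average uniformly over $p'$, integrate over $\pi^-$, and use (A.2) and (4.2). This gives

$$E_y\big[\mathbf 1\{p<\tfrac12\}X_j\big]\le C4^tR_K(y)/H+\delta^K\le CH^{-1/4}.$$

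Use this bound for $j\le\log H$, and (A.4) for larger $j$. The first term of (A.3) is then at most $CH^{-1/8}$.

So (A.3) is negative for large $H$, contradicting the optimality of $r$. ∎

**Proof of Lemma 5.4:** Write $n=n(h)$. Suppose that $k\le n/10$ of the observations at $h$ are $N$. By the Dirichlet comparison and Hoeffding's inequality,

$$\Pr(q>1/4\mid y)\le\kappa\Pr\big(\mathrm{Bin}(n+1,1/4)\le k\big)\le\kappa e^{-0.045n}.\tag{A.5}$$

In both parts $n$ is large, so for player 1, $\ell(D|y)\ge1/5$. By (4.2), it suffices to show that $R_K(y)<1/5$.

(a) Playing $A$ forever loses nothing unless $q>1/3$, and at most $2$ per period otherwise. By (A.5), $R_K(y)\le2\kappa/H$. The argument for player 2 is the same, with $p=0$ and with $1-q$ in place of $q$.

(b) Let $x=3q-1-4p$, and let $p_4$ and $p_5$ be the probabilities that players 4 and 5 gamble. Consider the following policy. Play $A$. In each match in which both 4 and 5 gamble, record the payoff that $D$ would have given against player 3's move, minus the payoff received. Given $\pi$, these records are i.i.d. in $[-5,2]$ with mean $x$, and one arrives in each period with probability $p_4p_5$. Switch to $D$ forever at the first $j\le H^3$ for which the average of $j$ records exceeds $14\sqrt{(\log H)/j}$.

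Hoeffding's inequality bounds the expected regret at $\pi$ as follows.

- If $x\le0$, a switch has probability at most $H^3H^{-8}$. The regret is at most $5H^{-4}$.
- If $0<x<1/H$, the regret is at most $1$.
- If $x\ge1/H$, put $j^*=\lceil800x^{-2}\log H\rceil\le H^3$. The switch occurs by record $j^*$ except with probability $H^{-8}$. The regret is at most $xj^*/(p_4p_5)+2H^{-7}$.

Therefore

$$R_K(y)\le5H^{-4}+C\log H\cdot E_y\Big[\frac{\mathbf 1\{x>0\}}{p_4p_5\max(x,1/H)}\Big].$$

Apply the Dirichlet comparison. Under the product distribution, $1/p_4$ and $1/p_5$ each have mean at most $t+1$, because both players have been seen to gamble. The event $x>0$ requires $q>1/3$, where the density of $q$ is at most $(n+1)(2/3)^n$. For fixed $p$, the integral of $\mathbf 1\{x>0\}/\max(x,1/H)$ over $q$ is at most $C\log H$. Hence

$$R_K(y)\le5H^{-4}+C(t+1)^2(n+1)(2/3)^n(\log H)^2.$$

Now $15\log t\le n\le t$ and $\log H\le30t$. So the last term is at most $Ct^5t^{-6}\le C/\log H$, which tends to zero. ∎

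**Proof of Proposition 5.5:** The payoffs of players 1 and 2 are unchanged. The proof of Theorem 5.1 used Lemma 5.2(i) only up to age $t_1$, so it suffices to prove Lemma 5.2 with $t_1$ in place of $\sqrt H$.

After $n$ unpaid gambles, the posterior of $v$ is within a factor $\kappa$ of Beta$(1,n+1)$. For a fee $\eta$ and $K\ge H$, (4.2) gives

$$V_K(n)\ge\frac H2E_n(v-\eta)^+-CH^{2/3}\ge\frac{H(1-\eta)^{n+2}}{2\kappa(n+2)}-CH^{2/3}.$$

For large $H$ this is positive whenever $n\le(\log H)/(5\eta)$.

If $n\ge2(\log H)/\eta$, even full information yields at most $HE_n(v-\eta)^+\le\kappa/H$, while one gamble has expected payoff at most $-\eta/2$. So $W_K(n)<0$.

Step 3 of the proof of Lemma 5.2 applies unchanged, with $m(y)=E_yv-\eta$. Thus players 4 and 5 gamble through age $2\epsilon^{-4}\log H\ge t_1$, and stop by age $20\epsilon^{-4}\log H$. Player 3 gambles through the latter age, and stops by age $200\epsilon^{-4}\log H\le10H$. ∎

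## APPENDIX B

**Proof of Lemma 6.2:** Let $L_z(\pi)\in[0,CH]$ be the expected regret at $\pi$ of the optimal continuation after terminal node $z$. Then

$$R_K(y)=\ell(s|y)+\delta\sum_zE_y\big[P(s,\pi)(z)\,L_z(\pi)\big].$$

Each continuation is also a feasible $(K-1)$-period policy at $y$, so $E_yL_z\ge R_{K-1}(y)$. Replacing $P(s,\pi)$ by its posterior mean changes the sum by at most $CH\omega(s|y)$. Hence

$$\ell(s|y)\le R_K(y)-\delta R_{K-1}(y)+CH\omega(s|y).$$

Finally, $R_K(y)\le R_{K-1}(y)+C\delta^{K-1}$. Use (4.2) and $K\ge H^2$. ∎

**Proof of Lemma 6.3:** For an action $a$ at $h$, the process $n(a)-\bar\pi_h(a)n(h)$ has increments in $[-1,1]$. Their conditional means are at most $\epsilon$ in absolute value, because the mean is zero in an ordinary match. The process $n(h)-\lambda_h(s,\bar\pi)n(s)/2$ has increments in $[-1,1]$ with nonnegative conditional means.

Apply Azuma's inequality at each age $t\ge t_*$, and sum the bounds. With probability tending to one as $t_*\to\infty$, for all such $t$ and all $s$, $h$ and $a$,

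$$|n(a)-\bar\pi_h(a)n(h)|\le\epsilon t+t^{3/5},\qquad\lambda_h(s,\bar\pi)\,n(s)\le2\big(n(h)+t^{3/5}\big).\tag{B.1}$$

By the first inequality and (4.1), $n(h)E_y\|\pi_h-\bar\pi_h\|\le C(\epsilon t+t^{3/5})$. Also $\|\pi_h-\bar\pi_h\|\le2$. If $n(s)\ge\zeta t$, the second inequality therefore gives

$$\lambda_h(s,\bar\pi)\,E_y\|\pi_h-\bar\pi_h\|\le\frac{C(\epsilon t+t^{3/5})}{\zeta t}.$$

Sum over $h$. ∎

**Proof of Lemma 6.4:** By compactness, it suffices to treat a sequence of steady states with $T\to\infty$ and $\bar\pi\to\pi^*$. Fix $s$ and $\zeta>0$. Agents who play $s$ with $n(s)<\zeta T$ have mass at most $\zeta+1/T$, and $\omega\le2$. So it is enough to show that, with probability tending to one, $\omega(s|y)=o(1)$ at all ages with $n(s)\ge\zeta T$.

Let $F$ consist of the $h$ with $\lambda_h(s,\pi^*)>0$. By (B.1), with probability tending to one, $n(h)/T$ is bounded away from zero at those ages for each $h\in F$.

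Suppose $\pi_h^*(a)=0$. The strategies of the owner of $h$ that allow $h$ and choose $a$ have total mass at most $\bar\pi_h(a)\to0$. By (3.2), the lifetime number of observations of $a$ is $o(T)$ in probability.

For $h\in F$, let $\hat\pi_h$ be the empirical distribution at $h$ with these observations deleted. For $h\notin F$, put $\hat\pi_h=\pi_h^*$. By (4.1), with probability tending to one, $E_y\|\pi_h-\hat\pi_h\|=o(1)$ for all $h\in F$ at the ages in question. The support of each $\hat\pi_h$ lies in that of $\pi_h^*$, so $\lambda_h(s,\hat\pi)=0$ for $h\notin F$. By (2.1),

$$\omega(s|y)\le2E_y\|P(s,\pi)-P(s,\hat\pi)\|=o(1).\quad∎$$

**Proof of Lemma 6.5:** Fix $h\in F$ and an action $a$ at $h$. Let $Z$ be $n(a)$ minus the sum, over past visits to $h$, of the conditional probabilities of $a$. By Hoeffding's lemma, $\exp(\pm xZ-x^2n(h)/8)$ are supermartingales. By the maximal inequality, the probability that $|Z|\ge xn(h)/4$ at some age with $n(h)\ge n_0$ is at most $2e^{-x^2n_0/8}$.

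So for large $n_0$, with probability at least $1-\xi$, every empirical frequency at every $h\in F$ is within $x/2$ of $\pi_h^*(a)$ whenever $n(h)\ge n_0$. Increasing $n_0$ if necessary, the Dirichlet distribution at $h$ then gives mass at least $1/2$ to the $x$-neighborhood of $\pi_h^*$.

For $n(h)<n_0$ there are only finitely many possible Dirichlet distributions, and each gives that neighborhood positive mass. Multiply these lower bounds over $h\in F$, and divide by $\kappa$. ∎
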